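# A SHORT PROOF OF ARGYROS' THEOREM ON EQUATIONS WITH NONDIFFERENTIABLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Argyros (1993) on the Newton–Kantorovich method for $F(x)+G(x)=0$, where $F$ is differentiable and $G$ is Lipschitz. The theorem assumes a modulus of continuity $A$ for $F'$ and two scalar inequalities, $1-bA(0,R)>0$ and $T(R)\le R$. We relax the condition on $F'$ until the scalar majorant equation satisfies it too. One convergence argument then gives both the operator part and the scalar part of the theorem. The original additional hypothesis on the zeros of the majorant is not needed.

## 1. Introduction

Throughout, $X$ and $Y$ are nonzero Banach spaces, $U(x_0,r)$ is the closed ball of radius $r$ about $x_0\in X$, and $V$ is the interior of $U(x_0,R)$, where $R>0$. We are given operators $F,G:V\to Y$, with $F$ Fréchet differentiable and $F'(x_0)$ invertible, such that

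$$\|F'(x+h)-F'(x)\|\le A(r,\|h\|), \tag{1}$$

$$\|G(x+h)-G(x)\|\le B(r,\|h\|) \tag{2}$$

whenever $x\in U(x_0,r)$ and $r+\|h\|<R$. The functions $A,B:[0,R]^2\to[0,\infty)$ are continuous and nondecreasing in each variable. In addition:

(a) $A(0,0)=0$ and $A(0,\cdot)$ is strictly increasing;

(b) $B(R,\cdot)$ is linear.

All of this follows from the standing assumptions of Argyros [1]. The problem is to solve

$$F(x)+G(x)=0 \tag{3}$$

by the iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}\bigl(F(x_n)+G(x_n)\bigr),\qquad n=0,1,2,\dots \tag{4}$$

For $G=0$, the analysis of (4) by majorants goes back to Kantorovich [5], and simplified proofs of his theorem were given by Ortega [6], Ferreira and Svaiter [4], and Argyros and Ren [2]. Nondifferentiable terms were treated by Zincenko [9], Zabrejko and Nguen [8], Chen and Yamamoto [3], and Tanyhina [7], among others.

The main theorem of [1], Theorem 2 there, says that one scalar sequence $\{\rho_n\}$ majorizes both $\{x_n\}$ and the Newton-type iterates $\{q_n\}$ of a scalar equation. The only proof we know of is the original one. It takes the solution of (3) from a preliminary theorem on the modified Newton method, which needs two further scalar sequences and two majorization arguments. It refers to [8] for the convergence of $\{q_n\}$, and it compares $\{q_n\}$ and $\{x_n\}$ with $\{\rho_n\}$ by separate arguments.

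Our proof rests on the observation that the recursion for $\{\rho_n\}$ leaves room to weaken (1) to

$$\|F'(x+h)-F'(x)\|\le A(r,\,r+\|h\|). \tag{5}$$

After normalization the scalar equation satisfies (5), although it need not satisfy (1). So the two halves of the theorem are instances of a single statement. The modified method is not needed either, because the hypothesis $T(R)\le R$ yields a contraction, and with it uniqueness.

The individual estimates are known. The telescoping bound for $\{\rho_n\}$ is from [1]. The induction on residuals and the argument locating the solution follow [4]. In the classical Lipschitz case, Ferreira and Svaiter [4] also note that the majorant satisfies the hypotheses of the theorem, but they study its iterates separately. Beyond calculus, we use only the mean value inequality and the Neumann series.

## 2. Existence Theorems

We use the notation of [1], omitting its bars and subscripts $\gamma$. Put

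$$a=\|F'(x_0)^{-1}(F(x_0)+G(x_0))\|,\qquad b=\|F'(x_0)^{-1}\|,$$

$$\varphi(r)=a+b\int_0^rA(0,t)\,dt-r,\qquad \psi(r)=bB(R,r)=\ell r,\qquad \chi=\varphi+\psi,$$

where the constant $\ell\ge0$ exists by (b). The hypothesis of both theorems below is

$$1-bA(0,R)>0,\qquad T(R):=a+\frac{b\int_0^RA(R,t)\,dt+bB(R,R)}{1-bA(0,R)}\le R. \tag{6}$$

The two scalar sequences are given by $\rho_0=q_0=0$, $\rho_1=a$ and

$$\rho_{n+1}=\rho_n-\frac{b\int_{\rho_{n-1}}^{\rho_n}A(\rho_{n-1},t)\,dt+\psi(\rho_n)-\psi(\rho_{n-1})}{\varphi'(\rho_n)},\qquad n\ge1, \tag{7}$$

$$q_{n+1}=q_n-\frac{\chi(q_n)}{\varphi'(q_n)},\qquad n\ge0. \tag{8}$$

Abbreviate

$$m(t)=-\varphi'(t)=1-bA(0,t),\qquad K(r,t)=bA(r,t)+\ell,\qquad d_n=\rho_{n+1}-\rho_n.$$

Then $m$ decreases strictly from $m(0)=1$, and (7) and (6) read

$$m(\rho_{n+1})\,d_{n+1}=\int_{\rho_n}^{\rho_{n+1}}K(\rho_n,t)\,dt, \tag{9}$$

$$m(R)>0,\qquad \int_0^RK(R,t)\,dt\le m(R)(R-a). \tag{10}$$

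By (a), the last integral exceeds $\ell R$. Hence (6) implies

$$a<R,\qquad \ell<m(R). \tag{11}$$

The first theorem is the statement that we shall apply twice.

**Theorem 1.** *Assume (6). Then $\{\rho_n\}$ is well defined, nondecreasing, and converges to some $s^*<R$.*

*Further, let $W$ be the open ball of radius $R$ about a point $u_0$ of a Banach space $E$. Let $f:W\to E$ be Fréchet differentiable, let $g:W\to E$ be $\ell$-Lipschitz, and put $H=f+g$. Suppose that $f'(u_0)=I$, $\|H(u_0)\|\le a$, and*

$$\|f'(u+h)-f'(u)\|\le bA(r,r+\|h\|)\quad\text{whenever }\ \|u-u_0\|\le r,\ \ r+\|h\|<R. \tag{12}$$

*Then the iterates $u_{n+1}=u_n-f'(u_n)^{-1}H(u_n)$ are well defined and converge to the only zero $u^*$ of $H$ in $W$. They satisfy*

$$\|u_n-u_0\|\le\rho_n,\qquad \|u_{n+1}-u_n\|\le\rho_{n+1}-\rho_n,\qquad \|u^*-u_n\|\le s^*-\rho_n, \tag{13}$$

*and $\chi(\|u^*-u_0\|)\ge0$.*

**Proof.** If $n\ge1$ and $\rho_0\le\dots\le\rho_n\le R$, then (9) defines $d_n\ge0$. Summing (9) and using (10) gives

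$$m(R)(\rho_{n+1}-a)\le\sum_{k=1}^n m(\rho_k)d_k\le\int_0^{\rho_n}K(R,t)\,dt\le m(R)(R-a).$$

Thus $\rho_{n+1}\le R$, and $\{\rho_n\}$ increases to a limit $s^*$. If $a=0$, then $s^*=0$. If $a>0$, the first inequality has slack at least $(m(a)-m(R))d_1>0$ for every $n$. In both cases $s^*<R$.

Condition (12) and the mean value inequality give

$$\|f'(u)-I\|\le1-m(r), \tag{14}$$

$$\|H(u+h)-H(u)-f'(u)h\|\le d\int_0^1bA(r,r+\tau d)\,d\tau+\ell d=\int_r^{r+d}K(r,t)\,dt \tag{15}$$

whenever $\|u-u_0\|\le r$, $\|h\|\le d$ and $r+d<R$. We prove by induction that

$$\|u_n-u_0\|\le\rho_n,\qquad \|H(u_n)\|\le m(\rho_n)\,d_n. \tag{16}$$

For $n=0$ this holds by assumption. Suppose it holds for $n$. By (14) and the Neumann series, $f'(u_n)$ has an inverse of norm at most $1/m(\rho_n)$. So $h=u_{n+1}-u_n$ is defined and $\|h\|\le d_n$, whence $\|u_{n+1}-u_0\|\le\rho_{n+1}$. Since $H(u_n)+f'(u_n)h=0$, (15) and (9) give

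$$\|H(u_{n+1})\|\le\int_{\rho_n}^{\rho_{n+1}}K(\rho_n,t)\,dt=m(\rho_{n+1})\,d_{n+1}.$$

This proves (16).

As $\|u_{n+1}-u_n\|\le d_n$, the iterates converge to a point $u^*\in W$ and satisfy (13). Since $H$ is continuous and $\|H(u_n)\|\le d_n\to0$, we have $H(u^*)=0$. By (14) and (11), the map $u\mapsto u-H(u)$ has Lipschitz constant at most $1-m(R)+\ell<1$ on $W$, so $H$ has no other zero there.

Finally, (15) with $u=u_0$, $r=0$, $h=u^*-u_0$ and $d=\|h\|$ gives $d\le a+\int_0^dK(0,t)\,dt$, that is, $\chi(d)\ge0$. ∎

The main theorem of [1] follows.

**Theorem 2.** *In the setting of Section 1, assume (6). Then $\chi$ has exactly one zero $s$ in $[0,R]$, and the following hold.*

*(a) The sequences $\{\rho_n\}$ and $\{q_n\}$ are well defined and nondecreasing. They converge to $s^*$ and $s$ respectively, where $s\le s^*<R$, and for all $n\ge0$*

$$q_n\le\rho_n,\qquad q_{n+1}-q_n\le\rho_{n+1}-\rho_n,\qquad s-q_n\le s^*-\rho_n. \tag{17}$$

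*(b) Equation (3) has exactly one solution $x^*$ in $V$, and $x^*\in U(x_0,s)$. The iterates (4) are well defined, lie in $U(x_0,s^*)$, and satisfy for all $n\ge0$*

$$\|x_{n+1}-x_n\|\le\rho_{n+1}-\rho_n,\qquad \|x_n-x^*\|\le s^*-\rho_n. \tag{18}$$

**Proof.** By (11), $\chi'=\ell-m<0$ on $[0,R]$, so $\chi$ is strictly decreasing.

(a) Take $E=\mathbb R$, $u_0=0$, and

$$f(u)=-a+\int_0^u m(|t|)\,dt,\qquad g(u)=-\ell u.$$

If $|u|\le r$, then $f'(u)$ and $f'(u+h)$ both lie in $[m(r+|h|),1]$. They therefore differ by at most $bA(0,r+|h|)\le bA(r,r+|h|)$. So (12) holds and Theorem 1 applies.

On $[0,R)$ we have $H=-\chi$ and $f'=m$. If $u_n\ge0$ and $\chi(u_n)\ge0$, as is the case for $n=0$, then $u_{n+1}=u_n+\chi(u_n)/m(u_n)\ge u_n$ and

$$\chi(u_{n+1})=\int_{u_n}^{u_{n+1}}\bigl(m(u_n)-m(t)+\ell\bigr)\,dt\ge0. \tag{19}$$

Hence $\{u_n\}$ is nondecreasing and equals $\{q_n\}$. Its limit $s$ is a zero of $\chi$, necessarily the only one. Now (13) is (17), and the case $n=0$ gives $s\le s^*$.

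(b) Take $E=X$, $u_0=x_0$, $f=F'(x_0)^{-1}F$ and $g=F'(x_0)^{-1}G$. The iteration of Theorem 1 is then (4), and (1) implies (12) because $A$ is nondecreasing. Any segment in $V$ lies in some $U(x_0,r)$ with $r<R$. Cutting it into pieces shorter than $R-r$ and applying (2) to each piece shows that $g$ is $\ell$-Lipschitz.

Theorem 1 now gives the unique solution $x^*$, the inclusion $x_n\in U(x_0,s^*)$, and (18). It also gives $\chi(\|x^*-x_0\|)\ge0=\chi(s)$, so $\|x^*-x_0\|\le s$. ∎

**Remark.** Theorem 2 contains every assertion of [1, Theorem 2]. The error bound stated there, $\|x_{n+1}-x^*\|\le s^*-\rho_n$, follows from (18) because $\rho_n\le\rho_{n+1}$. If $a>0$, then (9) and (19) show that both scalar sequences increase strictly. The additional hypothesis of [1], that $\chi$ has a unique zero in $[0,R]$ and $\chi(R)\le0$, has turned out to be a consequence of (6). The differentiability and convexity of $A(0,\cdot)$ assumed in [1] were not used.

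Weakening (1) is what makes part (a) a special case of Theorem 1. For example, if $bA(r,t)=t+t^2$, then the scalar function $f$ above has $|f'(u+h)-f'(u)|=bA(u,h)+2uh$ for $u,h>0$. It thus violates the normalized form of (1), while satisfying (12).

## References

[1] I. K. Argyros, "On the solution of equations with nondifferentiable operators", *Tamkang J. Math.*, 24 (1993), no. 3.

[2] I. K. Argyros and H. Ren, "A simplified proof of the Kantorovich theorem for solving equations using telescopic series", *J. Numer. Anal. Approx. Theory*, 44 (2015), 146–153.

[3] X. Chen and T. Yamamoto, "Convergence domains of certain iterative methods for solving nonlinear equations", *Numer. Funct. Anal. Optim.*, 10 (1989), 37–48.

[4] O. P. Ferreira and B. F. Svaiter, "Kantorovich's theorem on Newton's method", arXiv:1209.5704.

[5] L. V. Kantorovich and G. P. Akilov, *Functional Analysis in Normed Spaces*, Pergamon, Oxford, 1964.

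[6] J. M. Ortega, "The Newton–Kantorovich theorem", *Amer. Math. Monthly*, 75 (1968), 658–660.

[7] A. N. Tanyhina, "The generalized Newton–Kantorovich method for equations with nondifferentiable operators", arXiv:1201.2390.

[8] P. P. Zabrejko and D. F. Nguen, "The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates", *Numer. Funct. Anal. Optim.*, 9 (1987), 671–684.

[9] A. I. Zincenko, "Some approximate methods of solving equations with non-differentiable operators" (Ukrainian), *Dopovidi Akad. Nauk Ukrain. RSR*, (1963), 156–161.
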